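\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corol}[theorem]{\sc Corollary}
\newtheorem{defn}[theorem]{\sc Definition}
\newtheorem{examp}[theorem]{\sc Example}
\numberwithin{equation}{section}
\newcommand{\Es}{\tilde{E}_0^s}
\newcommand{\tth}{\tilde\theta}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\NI}{\noindent}

\begin{document}
\title{On Dynamic Potential Reduction for Semimonotone Star Matrices: A Sharp Threshold at Handicap $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\NI In this article, we study the number of iterations of the interior point algorithm proposed by Jana, Das and Sinha for LCP$(q,A)$ with $A\in\Es$. The algorithm uses a dynamic rule, which keeps the parameter of the potential function above $z^Tw/\min_i z_iw_i$. We start it at an exactly centered point. With a fixed parameter, a standard argument gives a polynomial iteration bound for all matrices of bounded handicap. We show that under the dynamic rule such a bound is attainable for handicap at most $h$ if and only if $h\le 1/4$. For $h\le1/4$, short steps and large parameters reduce the gap by a factor $\epsilon$ in $O(n^4\log^4(2n/\epsilon))$ iterations. For every $h>1/4$, we construct rational problems of size polynomial in $m$, with $A\in\Es$ of handicap at most $h$, on which the gap exceeds $4^{-m^5}$ for $2^m$ iterations. This holds for all parameters allowed by the rule and all step lengths inside the unit scaling ellipsoid.\\

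\NI{\bf Keywords:} Linear complementarity problem, semimonotone star matrix, sufficient matrix, handicap, potential reduction, iteration lower bound.\\

\NI{\bf AMS subject classifications:} 90C33, 90C51, 90C60.
\end{abstract}

\section{Introduction}
Potential reduction along scaled gradients was studied for complementarity problems by Kojima, Megiddo and Ye \cite{kmy} and by Pang \cite{pang}. Both use the potential function of Todd and Ye \cite{todd} with a fixed parameter. Kojima et al.\ \cite{kmny} introduced the classes $P_*(h)$, whose union is the class of sufficient matrices by a theorem of V\"aliaho \cite{valiaho}. The least $h$ with $A\in P_*(h)$ is called the handicap of $A$. Many interior point methods have iteration bounds polynomial in the handicap, among them the primal--dual affine scaling methods of Ill\'es, Roos and Terlaky \cite{irt}. For recent work on sufficient matrices see \cite{nagyvegh,mvv}.

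Given $A\in R^{n\times n}$ and $q\in R^n$, the {\it linear complementarity problem} LCP$(q,A)$ asks for $z,w\in R^n$ with
\begin{equation}
w=q+Az,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0.
\end{equation}
Jana, Das and Sinha \cite{jds} introduced the semimonotone star matrices and their subclass $\Es$. To treat this subclass they reduce
\[
\psi(z,w)=\kappa\log z^Tw-\sum_{i=1}^n\log z_iw_i
\]
with a parameter chosen anew at each iteration, subject to the {\it dynamic rule}
\begin{equation}\label{rule}
\kappa>\frac{z^Tw}{\min_i z_iw_i}.
\end{equation}
The rule ensures a nonzero search direction for every semimonotone matrix. Their convergence statement, which we do not use, gives no rate. We ask for which matrices it can be improved to a polynomial bound.

For the classes $P_*(h)$ and the centered starting point $z=w=e$, the answer is sharp. If $h\le1/4$, suitable parameters satisfying \eqref{rule}, with short steps, give a polynomial bound (Theorem \ref{upper}). If $h>1/4$, no choice of parameters satisfying \eqref{rule} and of step lengths inside the unit scaling ellipsoid does so (Theorem \ref{main}). The fixed value $\kappa=2n$ needs only polynomially many iterations on the same problems, so the loss is caused by the rule.

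The closest lower bounds known to us have other causes. Megiddo and Shub \cite{ms} showed that affine scaling trajectories starting near the boundary can pass all vertices of the Klee--Minty cube. The linear programs of Allamigeon et al.\ \cite{abgj}, which are hard for path following, have exponentially long coefficients. De Klerk and E.-Nagy \cite{dkn} showed that the handicap itself can be exponential. Our problems have an exactly centered start, polynomial encoding length and bounded handicap.

We borrow several ideas. Reciprocals of the slacks are the Legendre coordinates of Bayer and Lagarias \cite{bl}. Bregman distances are standard Lyapunov functions for scaled gradient flows \cite{abb}. Short steps from a centered start were used for affine scaling by Monteiro, Adler and Resende \cite{mar}. Doubling a path at each level of a construction goes back to Klee and Minty \cite{km}.

The article is organized as follows. Section 2 fixes notation and recalls the algorithm. Section 3 contains the polynomial bounds. In Section 4 we construct the hard problems. Section 5 shows that on these problems the rule makes the barrier term negligible, and Section 6 shows that the gap then decays slowly. In Section 7 we deduce the lower bound.

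\section{Preliminaries}
We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm and $[y]_+=\max(y,0)$. Quotients of vectors are taken componentwise. A matrix $A\in R^{n\times n}$ is\\

\NI $-$ a {\it $P_0$-matrix} if it has no negative principal minor.\\
$-$ {\it semimonotone} $(E_0)$ if each $0\ne y\ge0$ has an index with $y_i>0$ and $(Ay)_i\ge0$.\\
$-$ {\it semimonotone star} $(E_0^s)$ if $A\in E_0$ and $A^Ty\le0$ for all solutions $y$ of LCP$(0,A)$.\\
$-$ an {\it $\Es$-matrix} if $A\in E_0^s$ and, for all such $y$, $(A^Ty)_i\ne0$ implies $(Ay)_i\ne0$.\\
$-$ a {\it $P_*(h)$-matrix} if $y^TAy\ge-4h\sum_i[y_i(Ay)_i]_+$ for all $y\in R^n$.\\

A point $(z,w)>0$ with $w=q+Az$ is called {\it strictly feasible}.

\begin{theorem}[\cite{kmny,cps}]\label{known}
$P_*(h)\subseteq P_0\subseteq E_0$. If $A\in P_*(h)$ and a strictly feasible point exists, then for every $\nu>0$ there is a strictly feasible point with $z_iw_i=\nu$ for all $i$.
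\end{theorem}

\NI{\bf Algorithm} \cite{jds}. Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$ and a strictly feasible point. Repeat the following.
\begin{description}
\item[Step 1:] Choose $\kappa$ satisfying \eqref{rule}.
\item[Step 2:] Find the displacement $(y,Ay)$ that minimizes the linearization of $\psi$ on the scaling ellipsoid $\|(y/z,Ay/w)\|\le\beta$.
\item[Step 3:] Halve the displacement until it decreases $\psi$ by at least $\sigma$ times the linearized decrease, and then move by it.
\end{description}

At a strictly feasible point put
\[
p_i=z_iw_i,\quad f=z^Tw,\quad \rho=\min_ip_i,\quad \mu=f/\kappa,\quad g=p-\mu e.
\]
Rule \eqref{rule} says that $\mu<\rho$. Let $\hat g$ be the orthogonal projection of $(g,g)$ on $\mathcal L=\{(y/z,Ay/w):y\in R^n\}$. We call the $2n$ coordinates of $(z,w)$ {\it slacks}. A superscript $+$ marks the value after a step, and $\Delta$ marks the increment. The scaled gradient of $\psi$ is $(g,g)/\mu$, so every step has the form
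\begin{equation}\label{step}
v^+=(1-\theta_v)v\ \text{ for each slack }v,\qquad \theta=\tau\hat g,\quad\tau>0,\quad\|\theta\|<1.
\end{equation}

\begin{defn}
A dynamic sequence is a sequence of strictly feasible points in which every step satisfies \eqref{step} for some $\tau$ and some $\mu\in[0,\rho)$.
\end{defn}

Every run of the algorithm is a dynamic sequence. If $A$ is block diagonal, the projection acts on each block separately, and the blocks interact only through $\tau$ and $\mu$. A permutation that preserves the problem and the starting point preserves all iterates. Throughout we write $\tth_v=\theta_v+\tau\mu$.

\begin{lemma}\label{basic}
A step \eqref{step} satisfies $\Delta(1/v)=\theta_v/v^+\ge\theta_v/v$. If $\partial$ is the derivative along a fixed direction in $z$, with $w=q+Az$, then
\begin{equation}\label{star}
\sum_v\tth_v\,\frac{\partial v}{v}=\tau\,\partial f.
\end{equation}
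If $\kappa\ge2$ and $\|\theta\|\le\min(1/2,\|\hat g\|/(2f))$, the step passes the test in Step 3.
\end{lemma}
\begin{proof}
The first claim is immediate. The vector $(\partial v/v)_v$ lies in $\mathcal L$, so it has the same inner product with $\theta$ as with $\tau(g,g)$. This is \eqref{star}. Finally, $f\log(f^+/f)\le\Delta f$ and $-\log(1-\theta_v)\le\theta_v+\theta_v^2$ give
\[
\mu\,\Delta\psi\le-\|\hat g\|\|\theta\|+(f/2+\mu)\|\theta\|^2\le-\tfrac12\|\hat g\|\|\theta\|.\qedhere
\]
\end{proof}

\section{Polynomial bounds under $P_*(h)$-property}
In this section the starting point is $z=w=e$, so that $q=e-Ae$, and $0<\epsilon<1$. The first theorem is a routine adaptation of arguments in \cite{kmy,kmny}. We include it for comparison.

\begin{theorem}\label{fixed}
Let $A\in P_*(h)$ and $\beta=1/2$, and replace Step 1 by $\kappa=2n$. Then $f\le\epsilon n$ is reached within $\lceil32\sigma^{-1}n^2(1+2h)\log(1/\epsilon)\rceil$ iterations.
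\end{theorem}
\begin{proof}
Since $A\in P_0$, there is $(u,u')\in\mathcal L$ with $u+u'=g/p$. Put $S=\sum g_i^2/p_i$. The $P_*(h)$-property gives $\sum p_iu_iu_i'\ge-hS$, whence $\rho\|(u,u')\|^2\le(1+2h)S$. As $\hat g^T(u,u')=S$, we get $\|\hat g\|^2\ge\rho S/(1+2h)$.

Now $\rho S\ge(\rho-\mu)^2$ and $S\ge(f-n\mu)^2/f\ge\mu/2$. According as $\rho\le\mu/2$ or not, one of these gives $\rho S\ge\mu^2/4$. By Lemma \ref{basic} the accepted step has $\|\theta\|\ge1/(16n\sqrt{1+2h})$, so $\psi$ falls by at least $\sigma/(32n(1+2h))$. The result follows because $\psi\ge n\log(nf)$, with equality at the start.
\end{proof}

\begin{theorem}\label{upper}
Let $A\in P_*(1/4)$, $\Lambda=n(6+\log(n/\epsilon))$ and $\beta=(32\Lambda)^{-2}$. Suppose every parameter chosen in Step 1 also satisfies $\kappa\ge8n^2/\beta$. Then $f\le\epsilon n$ is reached within $(16\Lambda)^4$ iterations.
\end{theorem}
\begin{proof}
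Let $(\hat z,\hat w)$ be strictly feasible with all products equal to $\nu$. We have $(z_i-\hat z_i)(w_i-\hat w_i)\le(\sqrt{p_i}-\sqrt\nu)^2$ and $\sum\sqrt{p_i}\ge\sqrt f$. So the $P_*(1/4)$-property gives
\begin{equation}\label{quarter}
z^T\hat w+\hat z^Tw\le2f+2n\nu-2\sqrt{\nu f}.
\end{equation}
Put $r=(\hat z/z,\hat w/w)$. Since $e-r\in\mathcal L$, for $f\ge4n^2\nu$ we obtain
\begin{equation}\label{angle}
\hat g^T(e-r)\ge2f-z^T\hat w-\hat z^Tw-2n\mu\ge\sqrt{\nu f}-\frac{\beta f}{4n}.
\end{equation}

An iterate with $f>\epsilon n$ belongs to {\it stage} $j\ge1$ if $4^{-j}n<f\le4^{1-j}n$. There are at most $\Lambda/n$ stages. For stage $j$ take $\nu=4^{-j-1}/n$, using Theorem \ref{known}, and define $D_j=\sum_v(r_v-\log r_v)$. Both $\sum r_v$ and $\|e-r\|$ are at most $2D_j$. At the start, \eqref{quarter} gives $D_j\le3n+n\log(1/\nu)\le\Lambda$.

We show by induction that $f$ decreases and that $D_j\le2\Lambda$ until stage $j$ is over. For the current stage, $\sqrt{\nu f}\ge f/(4n)$. Thus \eqref{angle} gives $\hat g^T(e-r)\ge f/(8n)$, and
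\[
f/(32n\Lambda)\le\|\hat g\|\le\|(g,g)\|\le2f.
\]
By Lemma \ref{basic} the full step $\|\theta\|=\beta$ is accepted. It satisfies
\[
\Delta f\le-\beta\|\hat g\|+\beta\mu\sqrt{2n}+\beta^2f/2<0.
\]
For the current stage and all later ones,
\[
\Delta D_j=\sum_v\Big(\frac{r_v\theta_v}{1-\theta_v}+\log(1-\theta_v)\Big)\le-\theta^T(e-r)+8\Lambda\beta^2.
\]
For the current stage this is at most $-\beta/(32n)$. Hence each stage has had at most $64n\Lambda/\beta$ steps so far, and the total, including the present step, is at most $64\Lambda^2/\beta=(16\Lambda)^4$. For a later stage, \eqref{angle} gives $\Delta D_j\le16\Lambda\beta^2$. The total increase of $D_j$ is therefore at most $1024\Lambda^3\beta=\Lambda$, which completes the induction.
\end{proof}

\section{A family of $\Es$-matrices}
The classes $P_*(h)$ increase with $h$, so for the lower bound we may fix $h\in(\frac14,\frac12]$. Put $d_0=1/(1+4h)\in[\frac13,\frac12)$. Let $\gamma$ be the midpoint of $(\frac12,1-d_0)$, and let $\gamma'=\gamma d_0/(1-d_0)$, so that $\gamma'<d_0$. For a large integer $m$ put
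\begin{gather*}
T=4^{m^5},\quad \delta=m^{-1},\quad\eta=m^{-10},\quad\chi=4^{-m},\\
P=m^5,\quad K=m^{30},\quad\omega_j=2^{-jm^3}.
\end{gather*}
Asymptotic notation refers to $m\to\infty$ with $h$ fixed. It is uniform over indices, iterates and dynamic sequences. We describe a problem by listing each variable $z_i$ with its {\it partner} $w_i$.

\medskip\NI{\bf Auxiliary blocks.} For $1\le l\le m^5$, block $l$ has variables $\xi,\zeta_1,\dots,\zeta_{K^2}$, all starting at $1$. The partner of $\xi$ is $\xi$. The partner of $\zeta_i$ is
\[
\zeta_i'=q_0+(1-q_0-1/K)\zeta_i+\xi/K,\qquad q_0=2^{-l}.
\]

\NI{\bf Main block.} Define a strictly lower triangular matrix $C\ge0$ of order $4m+3$ by $(Cx)_1=0$, $(Cx)_2=50x_1$, $(Cx)_3=x_2$ and, for $j=4i+3$ with $0\le i<m$,
\begin{equation}\label{C}
\begin{aligned}
(Cx)_{j+1}&=(1+8^{-i})x_j,&(Cx)_{j+2}&=(1+2\cdot8^{-i})x_j,\\
(Cx)_{j+3}&=x_j+x_{j+1},&(Cx)_{j+4}&=x_{j+2}+x_{j+3}.
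\end{aligned}
\end{equation}
Let $Q=\operatorname{diag}(\omega_j/2)+\operatorname{diag}(\omega_j)C$. The main block is
\[
\begin{array}{c|c|c}
\text{variable}&\text{partner}&\text{range}\\\hline
a_i&dW/N&1\le i\le N\\
s_l&c_l\bar\lambda_l&1\le l\le L\\
\lambda_l&c_lr_l&1\le l\le L\\
x_j&x_j'=q_j+(Qx)_j&1\le j\le4m+3
\end{array}
\]
where
\begin{gather*}
a=\frac1N\sum a_i,\qquad b=\sum c_l\lambda_l,\qquad W=b+\chi\Big(a-\sum\omega_jx_j\Big),\\
\bar\lambda_l=1-\lambda_l,\qquad r_l=s_l+\alpha_l-a.
\end{gather*}
We choose the constants and the starting values, marked by a superscript $0$, in the following order. All starting products will equal $1$.

(i) Put $\bar\alpha_0=0$ and $\bar\alpha_l=T^{-2}(1+\delta)^l$ for $l\ge1$. Let $L=O(m^6)$ be least with $\bar\alpha_L\ge T^3$, and put $c_l=\bar\alpha_l-\bar\alpha_{l-1}$. Set $a_i^0=P$. Choose $\lambda_l^0\in(0,1)$ such that
\[
\alpha_l:=P+c_l^{-1}(1/\lambda_l^0-1/\bar\lambda_l^0)\in[\bar\alpha_l,\bar\alpha_{l+1}],
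\]
and put $s_l^0=1/(c_l\bar\lambda_l^0)$. Then $r_l^0=1/(c_l\lambda_l^0)$, and
\begin{equation}\label{stair}
\sum_{\alpha_l\le y}c_l=(1+O(\delta))y\qquad(T^{-1}\le y\le T^2).
\end{equation}

(ii) Choose $x_1^0,x_2^0,\dots>0$ in turn so that $q_j:=1/x_j^0-(Qx^0)_j$ lies in $[T^{-\gamma'},2T^{-\gamma'}]$ for $j=1$ and in $[T^{-1/2},2T^{-1/2}]$ for $j\ge2$. Then $\omega_j(x_j^0)^2\le2$, and consequently $1/x_j^0=q_j+(Qx^0)_j=O(1)$.

Each choice in (i) and (ii) asks that a decreasing function onto $R$ take a value in an interval of length at least $T^{-O(1)}$. Its derivative there has size at most $T^{O(1)}$. So we can, and do, choose dyadic numbers with $O(\log T)$ digits.

(iii) Write $Y_l=1/s_l+1/r_l$. At every strictly feasible point, $s_l\ge\delta a$ if $\alpha_l\le(1-\delta)a$, and $r_l\ge\delta a$ if $\alpha_l\ge(1+\delta)a$. Hence
\begin{equation}\label{sandwich}
\sum_{\alpha_l\le(1-\delta)a}Y_l-\frac L{\delta a}\ \le\ \sum_l\frac1{r_l}\ \le\sum_{\alpha_l\le(1+\delta)a}Y_l+\frac L{\delta a}.
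\end{equation}
At the start $Y_l=c_l$ and $b^0=\sum1/r_l^0$. Thus $b^0$ and $W^0$ are $(1+O(\delta))P$. Put
\[
N=\lceil d_0PW^0\rceil,\qquad d=N/(PW^0),\qquad\bar d=1-d.
\]
Then $d_0\le d=d_0+o(1)$ and $N\le P^2/2$.

\medskip
Let $\mathcal P_m$ be the direct sum of $\eta^{-2}$ copies of the problem formed by the main block and the $m^5$ auxiliary blocks.

\begin{theorem}\label{family}
The problem $\mathcal P_m$ has order $O(m^{85})$. Its data and starting point are rational, with encoding length polynomial in $m$. Its matrix belongs to $\Es\cap P_*(h)$.
\end{theorem}
\begin{proof}
Only the last claim needs proof. Let $M$ be obtained from the matrix $A$ by dividing the rows of the variables $a_i$ by $d$. On an auxiliary block, the quadratic form of $M$ is
\[
\sum_i(\zeta_i/2+\xi/K)^2+(3/4-q_0-1/K)\sum_i\zeta_i^2,
\]
which is positive definite. The rapid decay of the $\omega_j$ gives $x^TQx\ge\frac13\sum\omega_jx_j^2$. So on the main block the form is
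\[
\chi a^2-\chi a\sum\omega_jx_j+x^TQx\ge\tfrac12\chi a^2+\tfrac14\sum\omega_jx_j^2.
\]
Hence $0\le y^TMy\le y^TAy+(1/d-1)\sum[y_i(Ay)_i]_+$ for all $y$. As $1/d-1\le4h$, we have $A\in P_*(h)\subseteq E_0$.

A solution $y$ of LCP$(0,A)$ has $y^TMy=0$, so its coordinates $\xi,\zeta_i,a_i,x_j$ vanish. The row of $s_l$ gives $-c_l\lambda_l\ge0$, so only the coordinates $s_l$ can be nonzero. The row of $s_l$ is the negative of the transposed column of $s_l$. Therefore $A^Ty=-Ay\le0$, and $A\in\Es$.
\end{proof}

Let $Z=\operatorname{diag}(z^0)$. Replacing $(q,A)$ by $(Zq,ZAZ)$ moves the starting point to $z=w=e$. It preserves the products $p_i$, the steps $\theta$ and the conclusions of Theorem \ref{family}. We keep the unscaled variables.

From now on we fix a dynamic sequence for $\mathcal P_m$ from its starting point and study one copy. By symmetry all $a_i$ equal $a$, the $\zeta_i$ of a block have a common value $\zeta$, and all copies move alike. The last fact and $\|\theta\|<1$ give
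\begin{equation}\label{small}
|\theta_v|\le\eta\quad\text{for every slack }v.
\end{equation}

The plan of the proof is as follows. Regard $t=1+\sum\tau$ as time. The auxiliary blocks force $\mu$ far below $1/t$. The variable $a$ then decays roughly like $t^{-d}$. Because $d<1/2$, the quantity $ta^2$ becomes exponentially large, and this is where $h>1/4$ is used. Once it is large, the variables $x_j$ act as switches, and each group in \eqref{C} doubles the number of switchings.

\section{Some properties of the dynamic parameter}
In an auxiliary block write $g_0=\xi^2-\mu$ and $g_1=\zeta\zeta'-\mu$. Both are positive by the dynamic rule.

\begin{lemma}\label{aux}
In every auxiliary block, $\xi$ and $\zeta'$ never increase, and
\begin{equation}\label{push}
\zeta'\le2(q_0+\zeta),\qquad\theta_\zeta\le2\tau g_1,\qquad\Delta(1/\xi)\ge\frac{Kq_0\tau g_1}{13\,\zeta'^2}.
\end{equation}
\end{lemma}
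\begin{proof}
Put $\pi=\xi/(K\zeta')$ and $\nu=(1-q_0-1/K)\zeta/\zeta'$. Then $1-\pi-\nu=q_0/\zeta'$ and $\theta_{\zeta'}=\pi\theta_\xi+\nu\theta_\zeta$. Equation \eqref{star} gives
\[
2\theta_\xi+K^2\pi\theta_{\zeta'}=\tau(2g_0+K^2\pi g_1),\qquad\theta_\zeta+\nu\theta_{\zeta'}=\tau(1+\nu)g_1.
\]
Solving, we find
\begin{equation}\label{solve}
\theta_\xi=\tau\frac{2(1+\nu^2)g_0+K^2\pi(1-\nu)g_1}{2(1+\nu^2)+K^2\pi^2},\qquad
\theta_{\zeta'}=\frac{\pi\theta_\xi+\nu(1+\nu)\tau g_1}{1+\nu^2}.
\end{equation}
Both are positive, and so $\theta_\zeta\le2\tau g_1$.

Suppose $\xi\ge2\zeta'$. Since $\zeta\le3\zeta'$, we have $g_0\ge g_1$. Using $\pi+\nu\le1$ in \eqref{solve}, we get first $\theta_\xi\ge\tau g_1$ and then $\theta_{\zeta'}\le\theta_\xi$. So $\xi/\zeta'$ does not increase when it is at least $2$, and by \eqref{small} it never exceeds $3$. This gives the bound on $\zeta'$ and shows that the first denominator in \eqref{solve} is at most $13$. The last claim follows from $\Delta(1/\xi)\ge\theta_\xi/\xi$ and $1-\nu\ge q_0/\zeta'$.
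\end{proof}

\begin{examp}
Take $K=100$ and $q_0=1/2$. At the starting point, $(\theta_\xi,\theta_\zeta,\theta_{\zeta'})$ is approximately $\tau(1-\mu)(15.37,\,1.14,\,0.71)$. Whatever $\kappa$ is chosen, the product $\xi^2$ begins to fall more than $16$ times as fast as the other products of the block, and the rule obliges $\mu$ to follow it.
\end{examp}

The {\it first phase} consists of the iterates at which $\xi>\eta$ in auxiliary block $1$. The remaining iterates form the {\it second phase}.

\begin{lemma}\label{first}
During the first phase, and at the first iterate of the second, every slack of the main block is $1+O(\eta)$ times its starting value.
\end{lemma}
\begin{proof}
In block $1$ put $R=1/\xi-1$. Since $\zeta'\le1$, \eqref{push} gives $\Delta R\ge K\tau g_1/26\ge K\theta_\zeta/52$. Hence in the first phase $\zeta\ge1-52R/K$ and $\zeta'\ge1-53R/K$, so that $\zeta\zeta'\ge1-105R/K$. In this phase we also have
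\begin{equation}\label{Rmu}
1-\mu>1-\xi=\xi R\ge\eta R.
\end{equation}
It follows that $g_1\ge(1-\mu)/2$. Summing over the preceding steps, we get $\sum\tau(1-\mu)\le52R/K$.

Let $n_0=O(m^{10})$ be the order of the main block. Let $\ell$ be the sum, over the preceding steps, of the norms of $\theta$ restricted to this block. We claim that
\[
\ell\le3\sqrt{n_0}\sum\tau(1-\mu)=O(m^{-25})R.
\]
If this holds at an iterate of the first phase, then \eqref{Rmu} gives $|p_i-1|\le3\ell\le1-\mu$ in the main block. A projection does not increase norms, so $\Delta\ell\le2\sqrt{2n_0}\,\tau(1-\mu)$. This proves the claim by induction. At all iterates in question $R\le2/\eta$, so $\ell\le\eta$.
\end{proof}

In the second phase we define
\[
t=1+\sum\tau,\qquad I=P+\sum\tau a,\qquad J=b^0+\sum\tau b.
\]
Here and below, sums over steps run over the preceding steps of the second phase.

\begin{lemma}\label{mu}
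In the second phase, $\mu t\le\eta$ as long as $t\le T$.
\end{lemma}
\begin{proof}
Call an auxiliary block {\it spent} if $\xi\le3000q_0/K$. A spent block stays spent. A step that begins with $q_0<\zeta\le2q_0$ has $\Delta(1/\xi)\ge K\theta_\zeta/(936q_0)$ by \eqref{push}. By the time $\zeta$ first falls to $q_0$ or below, the values $[\theta_\zeta]_+$ of such steps add up to at least $1/3$, so the block is spent.

An unspent block therefore has $\zeta>q_0$, $\zeta'\le4\zeta$ and $\zeta\zeta'>q_0^2$. If moreover $\mu\le q_0^2/2$, then $g_1\ge\zeta'^2/8$ and $\Delta(1/\xi)\ge\tau Kq_0/104$. After such a step $1/\xi$ is still below $K/(1500q_0)$. So the values of $\tau$ over all such steps add up to at most $q_0^{-2}$.

Let $l$ be the least index of an unspent block, with $l=m^5+1$ if there is none. Then $\mu\le4^{1-l}\eta^2$. For $l=1$ this follows from the definition of the second phase, and otherwise it holds because block $l-1$ is spent. The index $l$ never decreases, so the preceding paragraph gives $t\le1+4+\dots+4^l\le2\cdot4^l$ when $l\le m^5$. For $l=m^5+1$ the same bound follows from $t\le T$. Thus $\mu t\le8\eta^2\le\eta$.
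\end{proof}

\section{Properties of the iterates in the main block}
\begin{lemma}\label{slow}
Consider an iterate reached after at most $2^m$ steps of the second phase, each of which began with $t<T$. Each of these steps has $\tau\le4\eta t$, and at the iterate
\[
\gamma I\le ta\le2I,\qquad Pt^\gamma\le I\le Pt^2,\qquad W=(1+o(1))a.
\]
If $t\ge m$, then $ta=(1-d_0+o(1))I$.
\end{lemma}
\begin{proof}
Put $U_l=1/\lambda_l-1/\bar\lambda_l$. We prove by induction that
\begin{equation}\label{H}
\begin{gathered}
\gamma I\le ta\le2I,\qquad a/2\le b\le2a,\qquad\omega_jx_j\le m^2I/t,\\
\sum1/r_l\le3I,\quad c_lt/2\le Y_l\le2c_lt+I,\quad|U_l|\le3c_l(\alpha_lt+I)+1.
\end{gathered}
\end{equation}
Assume \eqref{H} at all earlier iterates of the second phase. The implied constants below come only from \eqref{H} and the preceding lemmas, so they do not grow during the induction.

\medskip\NI{\it Part I: Rough bounds.} The first inequalities of \eqref{H} give $Pt^\gamma\le I\le Pt^2$, also at the current iterate. The main block contributes
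\[
daW+\sum c_l\big(s_l+\lambda_l(\alpha_l-a)\big)+\sum x_jx_j'
\]
to $f$. Hence \eqref{star}, for the variable $s_l$, reads
\begin{equation}\label{eqs}
\theta_{s_l}/s_l+\theta_{r_l}/r_l=\tau c_l',\qquad c_l':=c_l-\mu Y_l\in[-\eta I/t,\,c_l].
\end{equation}
Since $c_L\ge I$, we have $Y_L\le3c_Lt$. Then \eqref{eqs}, \eqref{small} and Lemma \ref{mu} give $\tau\le4\eta t$. In particular
\begin{equation}\label{summu}
\sum\tau\mu=O(\eta\log T)=o(1).
\end{equation}
One step thus changes $t$, $I$ and each slack by a factor $1+O(\eta)$. So up to and including the current iterate,
\begin{equation}\label{rough}
a,b,W=\Theta(I/t),\qquad \frac Na,\frac NW=O(I),\qquad\chi\Big(a+\sum\omega_jx_j\Big)\le2^{-m}a.
\end{equation}
At the first iterate of the phase these bounds follow from Lemma \ref{first}. Equation \eqref{star}, for $\lambda_l$ and for a common change of all $a_i$, now gives
\begin{gather}
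\tth_{\lambda_l}/\lambda_l-\tth_{\bar\lambda_l}/\bar\lambda_l+Nc_l\tth_W/W=\tau c_l(\alpha_l-\bar da),\label{eql}\\
N\theta_a/a-\sum\theta_{r_l}/r_l=-\bar d\tau b+O(\eta\tau a+\chi I).\label{eqa}
\end{gather}

\medskip\NI{\it Part II: Total variations.} Write $\Var(1/v)=\sum|\Delta(1/v)|$. By Lemma \ref{basic}, $\sum\theta_v/v$ differs from the net change of $1/v$ by at most $\eta\Var(1/v)$. We claim that
\begin{equation}\label{var}
\begin{gathered}
N\Var(1/W)+N\Var(1/a)+\sum_l\Var(1/r_l)=O(I),\\
\Var(1/s_l)=O(c_lt+I),\\
\Var(1/\lambda_l)+\Var(1/\bar\lambda_l)=O\big(c_l(\alpha_lt+I)+1\big).
\end{gathered}
\end{equation}
For a positive quantity, the variation is at most twice the total decrease plus the final value. It is also at most twice the total increase plus the initial value.

We begin with $W$. If some $\tth_{\lambda_l}$ is negative, then $\tth_{\bar\lambda_l}>0$, and \eqref{eql} gives $N\tth_W/W\ge-\tau a$. Otherwise $\Delta b\le\tau\mu b$, and so $\Delta W\le\tau\mu b+2^{-m}a$. In both cases $N\theta_W/W\ge-O(\tau a+2^{-m}I)$. Summing over at most $2^m$ steps bounds the total decrease of $N/W$ by $O(I)$.

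Next, \eqref{eqs} and $\Delta s_l-\Delta r_l=\Delta a$ give
\[
\frac{\theta_{r_l}}{r_l}=\frac{\tau c_l's_l^2+\Delta a}{r_l^2+s_l^2}.
\]
\NI Case I: $\Delta a\le0$. Then $\theta_a\ge0$ and
\[
\frac{\theta_{r_l}}{r_l}\le\frac{2\tau c_ls_l}{r_l+s_l}=\frac{2\tau c_l}{r_lY_l}\le\frac{4\tau}{tr_l}.
\]
The sum of the right sides over $l$ is $O(\tau a)$.

\NI Case II: $\Delta a>0$. Then $\theta_a<0$ and $\theta_{r_l}/r_l\ge-\eta\tau I/t$ for every $l$. As $L\eta\le1$, the negative terms $\theta_{r_l}/r_l$ have total size $O(\tau a)$. Equation \eqref{eqa} then bounds the remaining terms.

In both cases
\[
N[-\theta_a]_+/a+\sum_l[\theta_{r_l}]_+/r_l=O(\tau a+\chi I).
\]
Summation completes the first line of \eqref{var}. The second line follows from \eqref{eqs}. The third follows from \eqref{eql}, \eqref{H} and \eqref{summu}, because $\theta_{\lambda_l}$ and $\theta_{\bar\lambda_l}$ have opposite signs.

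\medskip\NI{\it Part III: Summed equations.} At the starting point we have
\[
Y_l=c_l,\qquad U_l+Nc_l/W=c_l(\alpha_l-\bar dP),\qquad\sum1/r_l-N/a=b^0-dW^0.
\]
Sum \eqref{eqs}, \eqref{eql} and \eqref{eqa} over the steps. Use \eqref{var} for the discretization errors, and \eqref{H}, \eqref{summu} and Lemma \ref{mu} for the terms containing $\mu$. For the first phase use Lemma \ref{first} and the inequality $1/\lambda_l+1/\bar\lambda_l\le|U_l|+4$. With $y=(\bar dI+N/W)/t=\Theta(I/t)$, the result is
\begin{gather}
Y_l=c_lt+O(\eta)(c_lt+I),\label{S}\\
U_l=c_lt\big(\alpha_l-y+O(\eta)(\alpha_l+y)\big)+o(1),\label{U}\\
\sum1/r_l=\bar dJ+N/a+O(\eta I).\label{A}
\end{gather}

Both $ta^2$ and $ty^2$ are $\Omega(P^2)$, while $L/\delta^2=o(P^2)$ and $L\eta=o(\delta)$. So \eqref{stair}, \eqref{sandwich} and \eqref{S} give $\sum1/r_l=(1+O(\delta))ta$.

If $\alpha_l\ge(1+\delta)y$, then \eqref{U} and $1/\lambda_l\ge U_l+1$ give $c_l\lambda_l=O(1/(\delta ty))$. If $\alpha_l\le(1-\delta)y$, the same bound holds for $c_l\bar\lambda_l$, since $1/\bar\lambda_l\ge1-U_l$. By \eqref{stair}, $b=(1+O(\delta))y$. We have shown that
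\begin{equation}\label{ab}
ta=(1+O(\delta))(\bar dJ+N/a),\qquad tb=(1+O(\delta))(\bar dI+N/b),
\end{equation}
and the same holds at all earlier iterates.

If $J\ge I$, then \eqref{ab} implies $b\le(1+c\delta)a$ for a fixed constant $c$. Indeed, either $b\le a$, or $\bar dI+N/b\le\bar dJ+N/a$. If $J<I$, then $J^+\le(1+O(\eta))I^+$. So the inequality $J\le(1+c\delta)I$, which holds initially for large $c$, persists. Likewise $I\le(1+c\delta)J$. Now \eqref{ab} gives
\[
b=(1+O(\delta))a,\qquad ta=(1+O(\delta))(\bar dI+N/a).
\]
In particular $ta\ge\gamma I$. It follows that $N/a\le P^2t/I\le t^{1-2\gamma}I$. Since $\bar d\le2/3$ and $\gamma>1/2$, we get $ta\le2I$, and $ta=(1-d_0+o(1))I$ for $t\ge m$.

The upper bounds in the second line of \eqref{H} now follow from the estimates above. The lower bound for $Y_l$ follows from $Y_l^+\ge(1-\tau\mu)Y_l+\tau c_l$, which is a consequence of \eqref{eqs} and Lemma \ref{basic}.

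\medskip\NI{\it Part IV: The variables $x_j$.} For $x_j$, equation \eqref{star} is
\begin{equation}\label{eqx}
\begin{aligned}
\frac{\tth_{x_j}}{x_j}&+\sum_iQ_{ij}\frac{\tth_{x_i'}}{x_i'}-N\chi\omega_j\frac{\tth_W}W\\
&=\tau\Big(q_j+\omega_j\big(x_j+(Cx)_j-d\chi a\big)+\sum_{i>j}\omega_iC_{ij}x_i\Big).
\end{aligned}
\end{equation}
Put $G=1/x_j+\sum_iQ_{ij}/x_i'$ and $H=IG/(\omega_jt)$. Since $0\le Q_{ij}x_j\le x_i'$, we have $1\le x_jG\le4m+4$. Initially $H\ge1$, and one step changes $H$ by a factor $1+O(\eta)$.

Suppose a step begins with $H\le1$. Then $\omega_jx_j\ge I/t$ and $G\le t/I$. So the right side of \eqref{eqx} is at least $\tau I/(2t)$, which is at least $2\tau G/t$ because $I^2\ge P^2t$. Lemmas \ref{basic} and \ref{mu} give $G^+\ge Gt^+/t-N\chi\omega_j/W$, and hence $H^+\ge H-O(N\chi)$. Since $2^mN\chi=o(1)$, we conclude that $H\ge1/2$. Thus $\omega_jx_j\le(8m+8)I/t$, and \eqref{H} holds at the current iterate.
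\end{proof}

\section{Lower bound on the number of iterations}
Suppose, for a contradiction, that $t$ reaches $T$ within $2^m$ steps of the second phase. Stop at the first iterate with $t\ge T$. By Lemma \ref{slow}, $\Delta\log I=(1-d_0+o(1))\Delta\log t$ once $t\ge m$. Hence
\[
I=t^{1-d_0}T^{o(1)},\qquad a=t^{-d_0}T^{o(1)}.
\]
Put $a_*=q_1/(d\chi\omega_1)=T^{-\gamma'+o(1)}$. Let $I_*$ be the value of $I$ at the first iterate with $a\le2a_*$. Then $I_*=T^{\gamma+o(1)}$, so $I$ traverses the whole interval
\[
\mathcal I=[P,\,10^4I_*].
\]
We regard the variables as step functions on $\mathcal I$, constant on each $[I,I^+)$. Define
\[
X_j=\frac{x_j}{d\chi a},\qquad V_1=1-\frac{a_*}a,\qquad V_j=1-(CX)_j\quad(j\ge2).
\]
Beyond $I_*$, Lemma \ref{slow} gives $a=(2+o(1))a_*(I/I_*)^{-d_0/(1-d_0)}$ on $\mathcal I$. Since $d_0/(1-d_0)\ge1/2$, we have
\begin{equation}\label{V1}
V_1\ge\tfrac12\ \text{ on }[P,I_*),\qquad V_1\le0\ \text{ on }[10I_*,10^4I_*].
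\end{equation}
Errors will be measured in the $L^1$ norm $\|\cdot\|_1$ and compared with $\cE=2^{-m^3/2}I_*$.

\begin{lemma}\label{switch}
For every $j$ there is a continuous piecewise linear function $u_j\ge0$ on $\mathcal I$ such that
\begin{gather*}
\|\min(X_j,|X_j-V_j|)\|_1\le\cE,\qquad u_jX_j\le\cE,\qquad u_j(P)\le\cE,\\
du_j/dI=(1+o(1))(X_j-V_j)+e_j,\qquad\|e_j\|_1\le\cE.
\end{gather*}
\end{lemma}
\begin{proof}
Put $\bar u_j=1/(d\chi\omega_jx_j)$, and divide \eqref{eqx} by $d\chi\omega_j=T^{o(1)}$. The quantities $1/x_i'$, $1/a$ and $1/W$ are $O(\sqrt T)$, and so is $\tau q_j$ for $j\ge2$. Hence there is $\Xi=T^{1/2+o(1)}$ such that $\bar u_j\le\Xi$ initially and, at every step,
\begin{equation}\label{disc}
\tth_{x_j}\bar u_j=(X_j-V_j+B_j)\Delta I+O(\Xi),\qquad\bar u_jX_j\le\Xi,
\end{equation}
where $B_j=\sum_{i>j}C_{ij}X_i\omega_i/\omega_j\ge0$. Since $|\tth_{x_j}|\le1$,
\[
\min(X_j,|X_j-V_j+B_j|)\,\Delta I\le\min(X_j\Delta I,\bar u_j)+O(\Xi)\le\sqrt{\Xi\,\Delta I}+O(\Xi).
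\]
There are at most $2^m$ steps, and $\gamma>1/2$. So the minimum on the left has $L^1$ norm at most $T^{-\Omega(1)}I_*$. As $V_j\le1$, this minimum is at least $X_j-1$. Therefore $\|X_j\|_1=O(I_*)$ for all $j$, and $\|B_j\|_1=O(2^{-m^3}I_*)$. This proves the first inequality.

Let $\Pi=\prod(1+\tau\mu)$ over the preceding steps of the second phase. By \eqref{summu}, $\Pi=1+o(1)$. A direct computation gives
\[
\Delta(\Pi\bar u_j)=\frac{\Pi}{1-\theta_{x_j}}\,\tth_{x_j}\bar u_j.
\]
Let $u_j$ interpolate $\Pi\bar u_j$ linearly. The remaining claims follow from \eqref{disc} and \eqref{small}.
\end{proof}

The next lemma says that $X_j$ vanishes while its input $V_j$ is negative, and follows a positive input only after a delay equal to the accumulated value of $u_j$.

\begin{lemma}\label{rules}
Fix $j$ and omit it from the notation. On a subinterval $[y_1,y_2]$ of $\mathcal I$, suppose that $\|V-\bar V\|_1\le E$ for some function $\bar V$ and some $E\ge\cE$. The following hold on this subinterval.
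\begin{description}
\item[(i)] If $\bar V\le0$, then $\|X\|_1=O(E)$.
\item[(ii)] If $\bar V\ge0$ and $u(y_1)\le2\cE$, then $\|X-\bar V\|_1=O(E)$ and $u(y_2)=O(E)$.
\item[(iii)] Let $\bar V=1$, $E=o(u(y_1))$ and $y_2-y_1\ge\frac32u(y_1)$. Then there is a point $y=y_1+(1+o(1))u(y_1)$ with $\|X-\mathbf 1_{[y,y_2]}\|_1=O(E)$, and $u(y_2)=O(E)$.
\end{description}
\end{lemma}
\begin{proof}
The function $\min(X,|X-\bar V|)$ has norm at most $2E$. In (i) it equals $X$. In (ii) it is at least $[X-\bar V]_+$. Integrating $du/dI$ then gives $u(y_2)=O(E)$, and $u(y_2)\ge0$ forces $\|[\bar V-X]_+\|_1=O(E)$.

For (iii), let $y$ be the first point with $X\ge1/2$, or $y_2$ if there is none. Before $y$ the minimum equals $X$. Hence $X$ has norm at most $2E$ there, and
\[
u(y)=u(y_1)-(1+o(1))(y-y_1)+O(E).
\]
As $u\ge0$, we have $y<y_2$. Then $uX\le\cE$ gives $u(y)\le2\cE$. This locates $y$, and (ii) applies on $[y,y_2]$.
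\end{proof}

\begin{theorem}\label{main}
For every $h>1/4$ and all large $m$ there is a rational matrix $A\in\Es\cap P_*(h)$, of order and encoding length polynomial in $m$, with the following property. Every dynamic sequence for LCP$(e-Ae,A)$ that starts at $z=w=e$ satisfies
\[
(z^k)^Tw^k>4^{-m^5}\qquad\text{for all }k\le2^m.
\]
\end{theorem}
\begin{proof}
We use the rescaled problem $\mathcal P_m$ and first complete the contradiction. By a {\it train of level $i$} we mean a partition of $\mathcal I$ into $2^{i+1}$ consecutive intervals, alternately called pulses and pauses and beginning with a pulse. We require that a pulse of length $\ell$ be followed by a pause of length at least $4\cdot8^{-i}\ell$. We claim that, for $0\le i\le m$, the function $X_{4i+3}$ is within $E_i$ in $L^1$ of the indicator of the pulses of such a train, whose pulses have length at least $\ell_i$. Here $E_i\ge\cE$ and
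\[
E_0=O(\cE),\quad E_{i+1}=O(2^mE_i),\qquad\ell_0=I_*,\quad\ell_{i+1}=8^{-i}\ell_i/2.
\]
All errors are then at most $2^{O(m^2)}\cE$, while all pulses and pauses have length at least $2^{-O(m^2)}I_*$. So the errors are uniformly negligible compared with the lengths.

\medskip\NI{\it Level $0$.} In this paragraph equalities between functions hold up to $O(\cE)$ in $L^1$. By \eqref{V1} and Lemma \ref{rules}(ii), $X_1=V_1\ge1/2$ on $[P,I_*)$. So $V_2=1-50V_1\le-24$ there. Lemma \ref{rules}(i) gives $X_2=0$ there, and hence $u_2(I_*)\ge23I_*$. Since $X_2-V_2\ge-1$, we have $u_2\ge13I_*$ on $[I_*,10I_*]$. Then $u_2X_2\le\cE$ gives $X_2=0$ on this interval too. Also $\|[X_1-1]_+\|_1\le\cE$, so $u_2(10I_*)\le510I_*$. Beyond $10I_*$ we have $X_1=0$ and $V_2=1$. By Lemma \ref{rules}(iii), $X_2$ is the indicator of $[y,10^4I_*]$ for some $y\in[20I_*,600I_*]$. By Lemma \ref{rules}(ii), $X_3=1-X_2$ is the indicator of $[P,y]$, as required.

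\medskip\NI{\it From level $i$ to level $i+1$.} Put $j=4i+3$. Up to $O(E_i)$ in $L^1$, the input $V_{j+1}$ equals $-8^{-i}$ on the pulses and $1$ on the pauses. Take the pulses in order. Suppose $u_{j+1}=O(E_i)$ at the start of a pulse of length $\ell$. By Lemma \ref{rules}(i), $X_{j+1}$ is close to $0$ on the pulse, and $u_{j+1}=(1+o(1))8^{-i}\ell$ at its end. By Lemma \ref{rules}(iii), $X_{j+1}$ switches to $1$ at distance $(1+o(1))8^{-i}\ell$ after the pulse. At the end of the pause $u_{j+1}=O(E_i)$ again, with a constant independent of the earlier pulses.

In the same way, $X_{j+2}$ switches at distance $(2+o(1))8^{-i}\ell$ after the pulse. The two switching points cut each pause into three parts. Now apply Lemma \ref{rules}(ii) on all of $\mathcal I$, first to $V_{j+3}=1-X_j-X_{j+1}$ and then to $V_{j+4}=1-X_{j+2}-X_{j+3}$. With total error $O(2^mE_i)$ we obtain the values
\[
\begin{array}{c|cccc}
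&\text{pulse}&\text{first part}&\text{second part}&\text{third part}\\\hline
X_j&1&0&0&0\\
X_{j+1}&0&0&1&1\\
X_{j+2}&0&0&0&1\\
X_{j+3}&0&1&0&0\\
X_{j+4}&1&0&1&0
\end{array}
\]
The first two parts have length $(1+o(1))8^{-i}\ell$, and the third has length at least $(2-o(1))8^{-i}\ell$. The last row therefore defines a train of level $i+1$. This proves the claim.

\medskip
At level $m$, the step function $X_{4m+3}$ takes a value above $1/2$ in each of $2^m$ pulses and a value below $1/2$ in each pause. This requires at least $2^{m+1}$ steps, a contradiction.

So $t<T$ throughout the first $2^m$ steps of the second phase. At these iterates Lemma \ref{slow} gives $f\ge daW=\Omega(P^2/t)$, and hence $f>1/T$. In the first phase $f>1$ by Lemma \ref{first}.
\end{proof}

\begin{corol}
Fix $h\ge0$, and consider the problems with $A\in\Es\cap P_*(h)$ and starting point $z=w=e$. The parameters of the algorithm can be chosen, subject to \eqref{rule}, so that $z^Tw\le\epsilon n$ is always reached in a number of iterations polynomial in $n$ and $\log(1/\epsilon)$, if and only if $h\le1/4$. For $h>1/4$ there is no such bound even if it may also depend polynomially on the encoding length.
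\end{corol}
\begin{proof}
For $h\le1/4$, use Theorem \ref{upper} with $\kappa=\max(8n^2/\beta,\,2f/\rho)$. For $h>1/4$, use Theorem \ref{main} with $\epsilon=4^{-m^5}/n$.
\end{proof}

\section{Concluding remark}
We have shown that, from a centered start, the dynamic rule of \cite{jds} is compatible with a polynomial iteration bound exactly up to handicap $1/4$. Beyond this value, no line search inside the unit scaling ellipsoid and no admissible choice of $\kappa$ restores such a bound, although a fixed parameter has one by Theorem \ref{fixed}. Our examples are very large, and we have not tried to reduce the exponents in their size. The positive result uses a radius $\beta$ that depends on $n$ and $\epsilon$, and the lower bound does not cover steps that leave the unit ellipsoid.

\end{document}
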